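# Sharp Rates and Fixed-Stepsize Error Floors for Optimistic Push-Pull Primal-Dual Algorithms with Coupled Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Zhang proposed a push-pull primal-dual algorithm for coupled constrained convex optimization, stated a rate close to $n^{-1/2}$, and left fixed stepsizes as an open direction. We determine how far the rate can be improved by bounded nonnegative stepsizes, an optimistic correction, and arbitrary post-processing of the iterates. We consider smooth convex problems with affine equality constraints and a compact set, of unrestricted diameter, that contains the solution with a fixed margin. On time-varying networks the worst-case rate is $n^{-1/2}$, and on a two-agent network no schedule improves it. On every static network the best rate over nonincreasing schedules is exactly one of $n^{-2/3}$, $n^{-4/5}$ and $n^{-1}$, and an explicit test on the weights decides which. In the first two cases every fixed stepsize has a positive error floor. This happens even on a directed cycle with doubly stochastic weights. Pulsed stepsizes attain $O(\log n/n)$ on every static network.

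**Keywords:** distributed optimization, coupled constraints, push-pull method, optimistic gradient, lower bounds.

## 1 Introduction

Let $m$ agents communicate over a directed network in order to solve

$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad h(x)=\sum_{i=1}^m h_i(x)=0. \tag{1}$$

Agent $i$ holds the convex function $f_i$ and the affine map $h_i$, and $\mathcal X$ is compact and convex.

Gong and Zhang [1] treat this problem, with inequality constraints allowed as well, by applying push-pull gradient tracking to the Lagrange function. They state the rate $O(n^{-1/2+\epsilon})$, attribute its slowness to diminishing stepsizes, and propose fixed stepsizes as future work.

For a single agent the remedy is known: an optimistic correction permits a fixed stepsize and gives the rate $1/n$. One might expect gradient tracking to carry this over to any network. We show that among static networks it does so only when the weights satisfy two algebraic identities.

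The obstruction comes from the form of (1). All the $h_i$ act on the same variable, so they can nearly cancel in the sum. The damping supplied by optimism is then weak, while the perturbation that the individual $h_i$ produce through the network remains strong.

### 1.1 Related Work

The push-pull method is due to [2, 3], and [4] extended it to time-varying graphs. Averaged gradient descent-ascent has the rate $n^{-1/2}$ [5]. The optimistic correction [6, 7] improves this to $1/n$ [8]. Its two-coefficient form appears in [9], and the use of an extrapolation step much larger than the update step appears in [10].

Existing distributed results with fixed stepsizes use additional structure. The min-max method of [11] needs symmetric mixing. The method of [12] attains $O(1/n)$ under coupled constraints and leaves unbalanced directed graphs open. Paper [13] studies a different optimistic tracking recursion for strongly convex-concave problems. Paper [14] allows time-varying digraphs, with doubly stochastic weights and strongly convex objectives.

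For a given network, the general lower bound for smooth distributed saddle point problems has order $1/n$ [15]. It does not distinguish the cases found here. The closest lower bound for push-pull that we know is [16], which shows that time variation can destroy linear speedup under gradient noise. That paper also uses a period-two network with alternating leaders, but our problems have no noise. Computations in [17] indicate the rate $n^{-1/2}$ for centralized simultaneous descent-ascent with tuned stepsizes. Negative stepsizes [18] are outside our model.

### 1.2 Main Contribution

For the problem class of Definition 2, we obtain three results.

First, the exponent $1/2$ of [1] cannot be improved on time-varying networks by any bounded nonnegative schedule of stepsizes and optimism coefficients.

Second, we assign to each static network an order $r\in\{1,2,\infty\}$. With fixed stepsize $\alpha$ and optimism coefficient $\beta$, the error is at least a constant times

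$$\frac1{1+\alpha n}+\frac{\alpha^{2r}}{\alpha+\beta},$$

where the second term is absent if $r=\infty$. This is exact up to constants when $\beta$ and $\alpha/\beta$ are small.

Third, the resulting exponents $2/3$, $4/5$ and $1$ are optimal among all nonincreasing schedules. Pulsed schedules beat the first two.

The lower bounds hold for every way of forming an output from the run, and they apply a fortiori to the larger problem class of [1]. They concern the algorithm family (3) below, not all distributed algorithms. The upper bounds do not cover inequality constraints or active projections.

### 1.3 Organization of This Paper

Section 2 describes the networks, problems and algorithms. Section 3 states and proves the results. Section 4 gives examples and Section 5 concludes. Two lemmas are proved in the appendices.

## 2 Algorithm

### 2.1 Notations and Notion

Local vectors are stacked as rows, and $\|\cdot\|$ is the Euclidean or Frobenius norm, or the induced norm for linear maps. The all-ones vector is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^\top/m$. The network assumption is that of [1].

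**Assumption 1.** The matrices $A_k$ are row-stochastic, and the matrices $B_k$ are column-stochastic with the same support. Their diagonals are positive and their nonzero entries are bounded away from zero. For some fixed window length, the union of the support graphs over every window is strongly connected.

The network is *static* if $A_k=A$ and $B_k=B$. In that case let $\pi,v$ be the stochastic vectors with $\pi^\top A=\pi^\top$ and $Bv=v$. Put $\theta=\pi^\top v>0$ and

$$R_A=\sum_{k\ge0}(A^k-\mathbf 1\pi^\top),\qquad R_B=\sum_{k\ge0}(B^k-v\mathbf 1^\top),$$

$$\ell=R_Av+R_B^\top\pi,\qquad \Lambda=(I-B)(I-A).$$

**Definition 1 (Order).** A static network has order

$$r=\begin{cases}1,&\ell\notin\mathbb R\mathbf 1,\\ 2,&\ell\in\mathbb R\mathbf 1\text{ and }\Lambda\ne\Lambda^\top,\\ \infty,&\ell\in\mathbb R\mathbf 1\text{ and }\Lambda=\Lambda^\top.\end{cases}$$

When $r=\infty$, we read $\alpha^r$ as $0$, $1/(2r+1)$ as $0$, and $2r/(2r+1)$ as $1$.

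### 2.2 Saddle Point Problem

For $w=(x,\lambda)$ let

$$\mathcal L_i(w)=f_i(x)+\langle\lambda,h_i(x)\rangle,\qquad F_i=(\nabla_x\mathcal L_i,-\nabla_\lambda\mathcal L_i),$$

and write $\mathcal L=\sum_i\mathcal L_i$ and $F=\sum_iF_i$. Convexity implies that $F_i$ is monotone and that

$$\mathcal L_i(x',\lambda)-\mathcal L_i(x,\lambda')\le\langle F_i(w'),w'-w\rangle. \tag{2}$$

**Definition 2 (Problem Class).** The class $\mathcal P$ consists of problems (1) in any dimension, together with a starting point $w^0$, such that:

1. each $f_i$ is convex and differentiable on the whole space, and each $F_i$ is $1$-Lipschitz;
2. $F$ has a zero $w^*=(x^*,\lambda^*)$, and $\|w^0\|$, $\|w^*\|$ and all $\|F_i(w^*)\|$ are at most $1$;
3. $\mathcal X$ is compact and convex and contains the ball of radius $5$ about the origin.

These problems satisfy the convexity, smoothness and Slater assumptions of [1]. We measure accuracy by

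$$\operatorname{err}(x)=|f(x)-f(x^*)|+\|h(x)\|.$$

### 2.3 Design of Distributed Algorithm

Agent $i$ keeps an estimate $\omega_i^k=(x_i^k,\lambda_i^k)$ and a tracker $\eta_i^k$. With $g_i^k=F_i(\omega_i^k)$, the iteration is

$$\begin{aligned}\omega^{k+1}&=P\big(A_k\omega^k-\alpha_k\eta^k-\beta_k(\eta^k-\eta^{k-1})\big),\\ \eta^{k+1}&=B_k\eta^k+g^{k+1}-g^k.\end{aligned} \tag{3}$$

Here $P$ projects each primal block onto $\mathcal X$, and $\omega^0=\mathbf 1w^0$, $\eta^0=g^0$, $\eta^{-1}=0$. The choice $\beta_k=0$ is the algorithm of [1]. The choice $\beta_k=\alpha_k$ is the usual optimistic correction.

Fix any $\Gamma\ge1$. A *schedule* is a pair of sequences $(\alpha_k),(\beta_k)$ in $[0,\Gamma]$, which may depend on the network and on the horizon $n\ge1$. It is *fixed* if both sequences are constant, and *nonincreasing* if both are nonincreasing.

An *output rule* is any map that produces a point $\hat x$ from the network, the schedule, $\mathcal X$, $w^0$, and the values and gradients of all $f_i,h_i$ at the points $x_i^k$, $k\le n$. For a given network and schedule, define

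$$\mathcal E_n=\inf_{\text{output rules}}\ \sup_{\mathcal P}\ \operatorname{err}(\hat x).$$

The positive constants $c,C$, and those in $O(\cdot)$, depend only on the network and on $\Gamma$. They may change from line to line.

## 3 Main Results

**Theorem 1.**

(a) Under Assumption 1, the schedule $\alpha_k=c/\sqrt n$, $\beta_k=0$ gives $\mathcal E_n\le C/\sqrt n$.

(b) There is a two-agent network of period two, with positive weights, on which every schedule has $\mathcal E_n\ge c/\sqrt n$. On this network every fixed schedule $(\alpha,\beta)$ also has $\mathcal E_n\ge c(\alpha+\beta)$.

**Theorem 2.** On a static network of order $r$, every fixed schedule with $\alpha>0$ satisfies

$$\mathcal E_n\ge c\left(\frac1{1+\alpha n}+\frac{\alpha^{2r}}{\alpha+\beta}\right).$$

If $\beta\le c$ and $\alpha\le c\beta$, the reverse inequality holds with a constant $C$.

**Theorem 3.** Consider a static network of order $r$.

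(a) The infimum of $\mathcal E_n$ over nonincreasing schedules is $\Theta(n^{-2r/(2r+1)})$.

(b) For $n\ge2$, some schedule has $\mathcal E_n\le C\log n/n$.

**Remark 1.** All the lower bounds hold already for the one-sided gap $f(\hat x)-f(x^*)$ used in [1]. They need only five variables and two equality constraints. The floor in Theorem 2 is witnessed by a single pair of problems for all $n$, with $\mathcal X$ the ball of radius $5$. In Theorems 1(b) and 3(a), the radius of $\mathcal X$ may grow with $n$.

**Remark 2.** We use no theorem of [1]. Its claim of last-iterate convergence fails for a classical reason. With one agent, $f=0$, $h(x)=x$ and $\mathcal X$ large, each step multiplies $\|\omega^k\|^2$ by $1+\alpha_k^2$. Theorem 1(a) adapts the averaging argument of [1], with weights that depend on the network.

### 3.1 Convergence Analysis

We always analyze (3) without $P$, and check that the iterates remain in $\mathcal X$.

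**Lemma 1.** If $\mathcal L(\tilde x,\lambda)-\mathcal L(x^*,\tilde\lambda)\le\delta$ whenever $\|\lambda-\lambda^*\|\le1$, then $\operatorname{err}(\tilde x)\le2\delta$.

*Proof.* We have $\mathcal L(x^*,\cdot)=f(x^*)$ and $\Delta:=\mathcal L(\tilde x,\lambda^*)-f(x^*)\ge0$. Maximizing over $\lambda$ gives $\Delta+\|h(\tilde x)\|\le\delta$. Since $\|\lambda^*\|\le1$, this sum also bounds $|f(\tilde x)-f(x^*)|$. ∎

All lower bounds use one *test problem*. Identify $\mathbb R^2$ with $\mathbb C$, and take $x=(\xi,\zeta,t)\in\mathbb C\times\mathbb C\times\mathbb R$ and $\lambda\in\mathbb C$. Let

$$f_i(x)=\frac{\sigma\gamma}{2m}(|\xi|^2+t^2),\qquad h_i(x)=\Big(\frac\sigma m+\varphi_i\Big)\xi+\chi_i\zeta. \tag{4}$$

Here $\sigma,\gamma\in[0,\frac14]$. The vectors $\varphi\in\mathbb R^m$ and $\chi\in\mathbb C^m$ have zero sum and entries of modulus at most $\frac14$. The starting point has $\xi=\frac12$, $\zeta=t=0$ and $|\lambda^0|=\frac12$.

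The coordinate $t$ stays zero along the run. On the remaining coordinates $(\xi,\zeta,\lambda)\in\mathbb C^3$, the operator $F_i$ is the complex-linear map $J_i=\frac\sigma m(E+\gamma D)+S_i$, where

$$E(\xi,\zeta,\lambda)=(\lambda,0,-\xi),\qquad D(\xi,\zeta,\lambda)=(\xi,0,0),$$

$$S_i(\xi,\zeta,\lambda)=(\varphi_i\lambda,\ \bar\chi_i\lambda,\ -\varphi_i\xi-\chi_i\zeta).$$

Note that $\sum_iS_i=0$. The next lemma is an indistinguishability argument in the style of [19].

**Lemma 2.** Suppose that the unprojected run on (4) has $|\xi_i^k|\ge\frac14$ for all $i$ and all $k\le n$. Then $\mathcal E_n\ge c\sigma\gamma$.

*Proof.* Let $\mathcal X$ be a ball about the origin, of radius at least $5$, that contains these iterates. Take a smooth function $\Psi(\xi,t)$ supported in the ball of radius $\frac14$ and equal to $t$ on the ball of radius $\frac18$. Fix $\epsilon_0\in(0,\frac18)$ with $\epsilon_0\|\nabla^2\Psi\|\le1$ everywhere, and set

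$$f_i^\pm=f_i\pm\frac{\sigma\gamma\epsilon_0}{m}\Psi.$$

These functions are convex. The corresponding operators have Lipschitz constant at most $2\sigma\gamma+\sigma+|\varphi_i|+|\chi_i|\le1$, and they all vanish at $x^*=(0,0,\mp\epsilon_0)$, $\lambda^*=0$. Both problems therefore belong to $\mathcal P$, and both have optimal value $-\sigma\gamma\epsilon_0^2/2$.

The two problems agree with (4) wherever $|\xi|\ge\frac14$. Hence they produce the same run and the same output $\hat x$. Since $f^++f^-=2f\ge0$, one of them has objective gap at least $\sigma\gamma\epsilon_0^2/2$ at $\hat x$. ∎

Multiplying all $f_i,h_i$ by $\delta\in(0,1]$ preserves $\mathcal P$ and multiplies errors by $\delta$. Its effect on $\omega^k$ is that of multiplying the schedule by $\delta$. *In the lower bounds we may therefore assume that the schedule is bounded by any small constant.*

For static networks we use power series in the unit delay $q$, acting on sequences that vanish at negative times. The backward difference is $d=1-q$. A series is *stable* if its coefficients decay geometrically. A stable series is bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$ over $\{0,\dots,N\}$, uniformly in $N$.

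The second line of (3) reads $\eta=d(I-qB)^{-1}g$. For a fixed schedule it follows that

$$\omega-\mathbf 1w^0=-\tau Gg,\qquad\tau=\alpha+\beta d,\qquad G(q)=qd\,(I-qA)^{-1}(I-qB)^{-1}. \tag{5}$$

**Lemma 3.** There are $a,b\in\mathbb R^m$ and a real stable series $H$ such that

$$G=\frac\theta d(\mathbf 1+da)(\mathbf 1+db)^\top+dH,\qquad\theta(a+b)=\ell-\theta\mathbf 1.$$

For $M=H(1)$, the matrix $\Pi M\Pi$ is symmetric if and only if $\Lambda$ is symmetric.

*Proof.* Write $(I-qA)^{-1}=\mathbf 1\pi^\top/d+R_A(q)$ and $(I-qB)^{-1}=v\mathbf 1^\top/d+R_B(q)$. The series $R_A(q),R_B(q)$ are stable and equal $R_A,R_B$ at $q=1$. Thus

$$G=q\Big[\frac\theta d\mathbf 1\mathbf 1^\top+R_A(q)v\mathbf 1^\top+\mathbf 1\pi^\top R_B(q)+dR_A(q)R_B(q)\Big].$$

Put $a=R_Av/\theta-\mathbf 1$ and $b=R_B^\top\pi/\theta$. Then $G-\frac\theta d(\mathbf 1+da)(\mathbf 1+db)^\top$ is analytic in a disc of radius greater than one and vanishes at $q=1$. This defines $H$ and gives

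$$\Pi M\Pi=\Pi R_A(I-v\pi^\top/\theta)R_B\Pi.$$

Now $\Pi\Lambda=\Lambda\Pi=\Lambda$, $(I-A)R_A=I-\mathbf 1\pi^\top$ and $(I-B)R_B=I-v\mathbf 1^\top$. Therefore

$$\Lambda\,\Pi M\Pi=(I-B)(I-v\pi^\top/\theta)R_B\Pi=(I-B)R_B\Pi=\Pi.$$

So $\Lambda$ and $\Pi M\Pi$ are mutually inverse on $\mathbf 1^\perp$, and both vanish on $\mathbf 1$. ∎

The following two lemmas describe runs on the test problem. They are proved in Appendices A and B.

**Lemma 4.** Let $m=2$, $A_k=\mathbf 1\pi_k^\top$ and $B_k=A_k^\top$, where $\pi_k$ alternates between $(1-\varepsilon,\varepsilon)^\top$ and $(\varepsilon,1-\varepsilon)^\top$. In (4) take $\sigma=\frac14$ and $\varphi=\chi=0$. If $\varepsilon,c_0>0$ are small absolute constants, then for each $\gamma$ there is $\lambda^0$ such that every schedule bounded by $c_0$ gives, for all $i$ and $N$,

$$|\xi_i^N|\ge\frac25\exp\sum_{k<N}\Big(\frac{s_k^2}4-\gamma s_k\Big),\qquad s_k=\frac{\alpha_k+\beta_k}8.$$

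**Lemma 5.** Let the network be static of order $r\in\{1,2\}$, and take $\lambda^0=-\mathrm i/2$. There are vectors $\varphi,\chi$, constants $\kappa,c_0>0$, and continuous functions $z_\pm$ of $(\alpha,\beta,\sigma,\gamma)\in[0,c_0]^4$ with the following properties.

(a) We have

$$\log|z_+|=\frac{\alpha\sigma\theta}2\Big[\kappa\alpha^r-\gamma+O\big(\alpha^{r+1}+\gamma^2+(\alpha+\beta)\sigma\big)\Big]. \tag{6}$$

If $r=1$, then $|z_-|=|z_+|$. If $r=2$, then $z_-$ satisfies (6) with $-\kappa$ in place of $\kappa$.

(b) Take a nonincreasing schedule bounded by $c_0$, and let $z_{\pm,k}$ be the values at $(\alpha_k,\beta_k,\sigma,\gamma)$. Suppose that

$$\sum_{k<n}\log\frac{\max\{1,|z_{+,k}|,|z_{-,k}|\}}{|z_{+,k}|}\le\frac1{10}. \tag{7}$$

Then $Z_k=\prod_{l<k}z_{+,l}$ satisfies $\|\omega_i^k/Z_k-w^0\|\le\frac1{10}$ for all $i$ and $k\le n$. In particular, $|\xi_i^k|\ge\frac25e^{-1/10}>\frac14$.

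**Proof of Theorem 1.**

**Part (a).** We use the standard mixing estimates under Assumption 1; see [20, Lemma 4] and [21, Corollary 2]. There are stochastic vectors with $\phi_k^\top=\phi_{k+1}^\top A_k$. The vectors $v_0=\mathbf 1/m$, $v_{k+1}=B_kv_k$ have entries at least $c$. For some $\rho<1$,

$$\|A_{k-1}\cdots A_l-\mathbf 1\phi_l^\top\|+\|B_{k-1}\cdots B_l-v_k\mathbf 1^\top\|\le C\rho^{k-l}.$$

Set $p^k=\phi_k^\top\omega^k$ and $\theta_k=\phi_{k+1}^\top v_k\in[c,1]$.

Suppose inductively that $\|\omega_i^k-w^*\|\le4$ for $k\le N$, where $N\le n$. Then $g^k$ is bounded. Unrolling the tracker, with $g^{-1}=0$, gives

$$\|\eta^k-v_k\mathbf 1^\top g^k\|\le C\sum_{l\le k}\rho^{k-l}\|g^l-g^{l-1}\|.$$

Thus $\eta^k=O(1)$, and so $\omega^k-\mathbf 1p^k=O(\alpha)$ for $k\le N+1$. It follows that $g^k-g^{k-1}=O(\alpha)$ for $1\le k\le N$. Using the display again,

$$p^{k+1}=p^k-\alpha\phi_{k+1}^\top\eta^k=p^k-\alpha\theta_kF(p^k)+O(\alpha^2+\alpha\rho^k).$$

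For $\|w-w^*\|\le1$, expanding squares and summing yields

$$2\alpha\sum_{k\le N}\theta_k\langle F(p^k),p^k-w\rangle\le\|w^0-w\|^2-\|p^{N+1}-w\|^2+C(\alpha+n\alpha^2).$$

For $w=w^*$ the left side is nonnegative. With $\alpha=c/\sqrt n$ we get $\|p^{N+1}-w^*\|\le3$, which closes the induction and keeps $P$ inactive. By (2), Jensen's inequality and Lemma 1, the $\theta_k$-weighted average of $p^0,\dots,p^n$ has error $O(1/(\alpha n))$.

**Part (b).** Each summand in Lemma 4 is at least $-\gamma^2$. Hence Lemma 2 applies with $\gamma=1/(4\sqrt n)$. For a fixed schedule, take instead $\gamma=s_0/4$, which makes every summand zero. ∎

**Proof of Theorem 2.** The first two steps prove the lower bound, and the last three prove the upper bound.

**Step 1: The transient term.** Take $\varphi=\chi=0$, $\gamma=\frac14$ and $\sigma=c/(1+\alpha n)$. As long as the iterates lie in the unit ball, $g=O(\sigma)$. The series $G$ has bounded coefficients and zero constant term, and $dG$ is stable. Hence (5) gives, by induction,

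$$\|\omega_i^k-w^0\|\le C(\alpha n+\beta)\sigma\le\tfrac14\qquad(k\le n).$$

Lemma 2 gives $\mathcal E_n\ge c/(1+\alpha n)$.

**Step 2: The floor.** Let $r<\infty$, and set $\sigma=\epsilon\alpha^r/(\alpha+\beta)$ for a small constant $\epsilon$. For $\gamma\in[\kappa\alpha^r/2,\,2\kappa\alpha^r]$, the remainder in (6) is at most $\kappa\alpha^r/4$ in absolute value. By the intermediate value theorem, some $\gamma$ in this interval gives $|z_+|=1$. For this $\gamma$ we also have $|z_-|\le1$.

Thus (7) holds for every $n$. The iterates stay in the unit ball forever and satisfy $|\xi_i^k|\ge\frac25$. Lemma 2 gives

$$\mathcal E_n\ge c\sigma\gamma\ge c\,\frac{\alpha^{2r}}{\alpha+\beta}.$$

**Step 3: Increments.** Now let $\beta$ and $\alpha/\beta$ be small. Suppose inductively that $\|\omega_i^k-w^*\|\le4$ for $k\le N$. Below, sums and sequence norms $\|\cdot\|_s$ are taken over $0\le k\le N$. Define

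$$e=\mathbf 1^\top g+b^\top dg,\qquad p^k=w^0-\alpha\theta\sum_{l\le k}e^l.$$

By (5) and Lemma 3,

$$\omega=\mathbf 1p-\beta\theta\mathbf 1e-\theta a\,\tau e-\tau H\,dg. \tag{8}$$

The sequences $g$ and $e$ are bounded. Hence $\omega_i^k-p^k=O(\beta)$, and $p$ is bounded too.

Take differences in (8). The Lipschitz property of $F_i$ and the bound $\|de\|_s\le C\|dg\|_s$ give $\|dg\|_s\le C+C\alpha\|e\|_s+C\beta\|dg\|_s$. Therefore

$$\|dg\|_s\le C(1+\alpha\|e\|_s),\qquad s=1,2. \tag{9}$$

We also have $\theta\sum(\tau e)^k=w^0-p^N+\beta\theta e^N$ and $\sum(\tau H\,dg)^k=(\tau Hg)^N$, and both are bounded. Summing (8) therefore shows that

$$\Big\|\sum(\omega_i^k-\omega_j^k)\Big\|\le C\qquad\text{for all }i,j. \tag{10}$$

**Step 4: An energy inequality.** Let $\|w-w^*\|\le1$, and put

$$\mathcal R=1+\beta\|dg\|_2(\|e\|_2+\|dg\|_2),\qquad\mathcal D=\frac{\|w^0-w\|^2-\|p^N-w\|^2}{2\alpha\theta}.$$

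The four terms of (8) split $\sum\langle g,\omega-\mathbf 1w\rangle$ into

$$\begin{aligned}
I_1&=\textstyle\sum\langle\mathbf 1^\top g,p-w\rangle\le\mathcal D-\alpha\theta\sum\langle b^\top g,e\rangle+O(\mathcal R),\\
I_2&=\textstyle-\beta\theta\sum\langle\mathbf 1^\top g,e\rangle=-\beta\theta\|e\|_2^2+O(\mathcal R),\\
I_3&=\textstyle-\theta\sum\langle a^\top g,\alpha e+\beta\,de\rangle=-\alpha\theta\sum\langle a^\top g,e\rangle+O(\mathcal R),\\
I_4&=\textstyle-\sum\langle g,\tau H\,dg\rangle=-\alpha\sum\langle g,M\,dg\rangle+O(\mathcal R).
\end{aligned}$$

For $I_1$ and $I_2$, substitute $\mathbf 1^\top g=e-b^\top dg$. Since $\alpha\theta e^k=p^{k-1}-p^k$, telescoping gives $\sum\langle e,p-w\rangle\le\mathcal D$. Summation by parts gives

$$\textstyle\sum\langle b^\top dg,p-w\rangle=\langle b^\top g^N,p^N-w\rangle+\alpha\theta\sum\langle b^\top g^{k-1},e^k\rangle,$$

and replacing $g^{k-1}$ by $g^k$ costs $O(\mathcal R)$. For $I_3$, sum the $\beta$ term by parts. For $I_4$, write $\tau H=\alpha M+dH_1$, where $H_1=\alpha(H-M)/d+\beta H$ is stable with norm $O(\beta)$, and sum the $H_1$ term by parts. All boundary terms are bounded.

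Two sums remain to be estimated:

$$I_5=\alpha\theta\sum\langle(a+b)^\top g,e\rangle,\qquad I_6=\alpha\sum\langle g,M\,dg\rangle.$$

On every network, $|I_5|\le C\alpha\sqrt{N+1}\,\|e\|_2$. If $r\ge2$, then $a+b\in\mathbb R\mathbf 1$, so $|I_5|\le C\alpha\|e\|_2^2+C\mathcal R$.

On every network, (9) with $s=1$ gives $|I_6|\le C+C\alpha^2\sqrt{N+1}\,\|e\|_2$. If $r=\infty$, then $\Pi(M-M^\top)\Pi=0$, so $M=M_0+\mathbf 1y^\top$ for a symmetric $M_0$ and a vector $y$. In that case

$$2\sum\langle g,M_0\,dg\rangle=\langle g^N,M_0g^N\rangle+\sum\langle dg,M_0\,dg\rangle.$$

The rank-one part of $I_6$ is $\alpha\sum\langle e-b^\top dg,\,y^\top dg\rangle$. Hence $I_6=O(\mathcal R)$ when $r=\infty$.

In all three cases,

$$|I_5|+|I_6|\le C\alpha^r\sqrt{N+1}\,\|e\|_2+C\alpha\|e\|_2^2+C\mathcal R.$$

By (9), $\mathcal R\le C(1+\beta\|e\|_2+\alpha\|e\|_2^2)$. Because $\alpha/\beta$ is small, half of $-\beta\theta\|e\|_2^2$ absorbs the other quadratic terms. Maximizing over $\|e\|_2$ gives

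$$\sum\langle g,\omega-\mathbf 1w\rangle\le\mathcal D+C\Big(1+\frac{(N+1)\alpha^{2r}}\beta\Big). \tag{11}$$

**Step 5: The error bound.** Take $w=w^*$. By monotonicity, the left side of (11) is at least $\sum_k\sum_i\langle F_i(w^*),\omega_i^k-w^*\rangle$. This is at least $-C$, by (10) and $F(w^*)=0$. Hence $\|p^N-w^*\|\le3$ whenever

$$N\le N_0:=\lfloor c\beta/\alpha^{2r+1}\rfloor,$$

where $N_0=\infty$ if $r=\infty$.

Since $dG$ is stable with zero constant term, $\omega^{N+1}-\omega^N=O(\beta)$. Thus $\|\omega_i^{N+1}-w^*\|\le4$. This closes the induction and keeps $P$ inactive.

Let $N=\min\{n,N_0\}$, and output the average of $x_1^0,\dots,x_1^N$. By (10), the time averages of different agents differ by $O(1/(N+1))$. Hence (2), (11), Jensen's inequality and Lemma 1 bound the error by

$$C\Big(\frac1{\alpha(N+1)}+\frac{\alpha^{2r}}\beta\Big)\le C\Big(\frac1{\alpha n}+\frac{\alpha^{2r}}\beta\Big).$$

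If $\alpha n<1$, output the starting point instead, whose error is $O(1)$. ∎

**Proof of Theorem 3.**

**Part (a).** The upper bound follows from Theorem 2 with $\beta=c$ and $\alpha=c^2n^{-1/(2r+1)}$.

For the lower bound with $r=\infty$, take $\varphi=\chi=0$, $\gamma=\frac14$ and $\sigma=c/n$. The series $d(I-qB)^{-1}$ is stable, so $\eta=O(\sigma)$ while the iterates lie in the unit ball. Each step then increases $\max_i\|\omega_i^k-w^0\|$ by $O(\sigma)$, and Lemma 2 applies.

For $r<\infty$, put $\alpha_*=n^{-1/(2r+1)}$ and $\sigma=\gamma=\epsilon\alpha_*^r$, where $\epsilon$ is a small constant. By Lemma 5(a):

- if $\alpha_k\ge\alpha_*$, the term $\kappa\alpha_k^r$ dominates the bracket in (6), so $|z_{+,k}|\ge\max\{1,|z_{-,k}|\}$;
- if $\alpha_k<\alpha_*$, then $\big|\log|z_{\pm,k}|\big|\le C\epsilon\alpha_*^{2r+1}=C\epsilon/n$.

Hence (7) holds, and Lemma 2 gives $\mathcal E_n\ge c\alpha_*^{2r}$.

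**Part (b).** Let $\beta_k=\beta$ be a small constant. Let $\alpha_k=\beta$ for $k\in\{T,2T,\dots\}$, and $\alpha_k=0$ otherwise. We show that (3) then performs the proximal point method [22], up to an error exponentially small in $T$.

The quantity $u^k=\pi^\top(\omega^k+\beta\eta^{k-1})$ satisfies $u^0=w^0$ and

$$u^{k+1}=u^k-\alpha_k\pi^\top\eta^k. \tag{12}$$

The rest of the state is described by

$$y^k=(y_1,y_2,y_3)=\big(\omega^k-\mathbf 1\pi^\top\omega^k,\ \sqrt\beta(\eta^k-g^k),\ \sqrt\beta\,\eta^{k-1}\big).$$

Indeed, $\omega=\mathbf 1u+y_1-\sqrt\beta\,\mathbf 1\pi^\top y_3$ and $\sqrt\beta\,\eta=y_2+\sqrt\beta\,g$. In these coordinates (3) becomes

$$y^+=(Ay_1,By_2,y_2)+\sqrt\beta\,\Big((I-\mathbf 1\pi^\top)\big[y_3-(1+\tfrac{\alpha_k}\beta)(y_2+\sqrt\beta g)\big],\ (B-I)g,\ g\Big).$$

The first term is a linear map of spectral radius less than one on $\{\pi^\top y_1=0,\ \mathbf 1^\top y_2=0\}$. The second term is $O(\sqrt\beta)$-Lipschitz in $y$, and it is $O(\sqrt\beta)$ at $y=0$ when $\|u-w^*\|\le3$. So each step is a $\rho$-contraction in $y$ for a suitable norm and some $\rho<1$. Since $y^0=0$, we get $y^k=O(\sqrt\beta)$ as long as $\|u-w^*\|\le3$, and then $P$ is inactive.

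Between pulses $u$ is constant. The fixed point of the contraction is then $\omega=\mathbf 1w$, with both tracker values equal to $vF(w)$, where $w+\beta\theta F(w)=u$. This equation has a unique solution because $\beta$ is small. Let $w_j$ be the solution for $u_j=u^{jT}$, $j\ge1$. By contraction and (12),

$$\omega_1^{jT}=w_j+O(\rho^T),\qquad u_{j+1}=w_j+O(\rho^T).$$

Moreover, for every $w$,

$$2\beta\theta\langle F(w_j),w_j-w\rangle\le\|u_j-w\|^2-\|w_j-w\|^2.$$

Take $T=\lceil C\log n\rceil$. With $w=w^*$, induction gives $\|u_j-w^*\|\le2+O(n\rho^T)\le3$. Now sum the last inequality over $j\le n/T$, and apply (2) and Lemma 1. The average of the points $x_1^{jT}$ has error $O(T/n)$. If $n<T$, the starting point already meets this bound. ∎

## 4 Examples

All rates in this section are optimal rates over nonincreasing schedules.

**Uniform weights on an undirected graph.** The degree-based weights used in the simulation of [1] give $B=A^\top$ on an undirected graph. Then $\Lambda$ is symmetric, $v=\pi$ is proportional to the degrees, and $(I-A)\ell=2(\pi-\theta\mathbf 1)$. The rate is therefore $n^{-1}$ if the graph is regular and $n^{-2/3}$ otherwise. A path on three vertices already has an error floor for every fixed stepsize.

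**Doubly stochastic weights.** Let $A=B=W$ be doubly stochastic, so that $\ell=0$. With $S=2I-W-W^\top$ and $K=W^\top-W$, we have

$$\Lambda-\Lambda^\top=\tfrac12(SK+KS).$$

Since $S$ is positive definite on $\mathbf 1^\perp$ and $K\mathbf 1=0$, this vanishes only if $K=0$. The rate is $n^{-1}$ for symmetric $W$ and $n^{-4/5}$ for every nonsymmetric $W$.

**The directed triangle.** Here the mechanism can be seen in closed form. Let $A=B=W$ be the average of the identity and the cyclic shift. Take $\varphi=0$, $\gamma=0$ and $\chi_j=\varrho e^{2\pi\mathrm ij/3}$. Then $W\bar\chi=\mu\bar\chi$, where $\mu=\frac12e^{\pm\mathrm i\pi/3}$ according to the orientation. Modes with common $\xi$ and $\lambda$, and with $\zeta_j$ proportional to $\bar\chi_j$, satisfy

$$(z-1)^2\Big(1+\frac{\tau^2\varrho^2}{(z-\mu)^2}\Big)=-\frac{\tau^2\sigma^2}9,\qquad\tau=\alpha+\beta(1-z^{-1}).$$

Because $(1-\mu)^2$ is not real, the bracket turns $z-1$ away from the imaginary axis by an angle of order $\alpha^2$. Optimism turns it back by an angle of order $\beta\sigma$. For small $\sigma$ the first effect wins, and a root leaves the unit disc.

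## 5 Conclusion

On the class $\mathcal P$, the exponent $1/2$ is the limit of the family (3) over time-varying networks. On static networks, optimism raises the exponent for nonincreasing schedules to $2/3$, $4/5$ or $1$. A single fixed schedule can drive the worst-case error to zero exactly when $\ell\in\mathbb R\mathbf 1$ and $(I-B)(I-A)$ is symmetric.

Two questions remain open. One is whether the upper bounds survive inequality constraints and active projections. The other is whether the lower bounds for varying schedules hold with the diameter of $\mathcal X$ bounded independently of $n$.

## Appendix A: Proof of Lemma 4

Let $z$ solve $z^2-\gamma z+1=0$. Then $|z|=1$, $\operatorname{Re}z=\gamma/2$ and $\operatorname{Re}z^2=\gamma^2/2-1$. Choose $\lambda^0=-\bar z/2$, so that $J_iw^0=\frac z8w^0$.

All iterates are complex multiples of $w^0$. Put $s_k'=\beta_k/8\le s_k$. The vector $\xi^k\in\mathbb C^2$ satisfies

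$$\xi^{k+1}=A_k\xi^k-z(s_ky^k-s_k'y^{k-1}),\qquad y^{k+1}=B_ky^k+\xi^{k+1}-\xi^k,$$

with $y^0=\xi^0$ and $y^{-1}=0$. Since $\mathbf 1^\top y^k=\mathbf 1^\top\xi^k$, we have

$$y^k=\pi_{k-1}\mathbf 1^\top\xi^{k-1}+\xi^k-\xi^{k-1}\qquad(k\ge1).$$

Set $p_k=\pi_k^\top\xi^k$, $o_k=\pi_{k+1}^\top\xi^k$ and $\delta=2\varepsilon(1-\varepsilon)\le\frac14$.

Suppose that $|\xi_i^l|\le2|p_k|$ for $\max\{0,k-2\}\le l\le k$. Then

$$\xi_i^{k+1}=p_k(1+O(s_k)),\qquad p_{k+1}=p_k(1+O(s_k)). \tag{13}$$

For small $c_0$, these relations at times up to $k$ imply the supposition at time $k+1$. Hence (13) holds for all $k$, with absolute constants.

Now use $\pi_k+\pi_{k+1}=\mathbf 1$ and $\pi_k^\top\pi_{k+1}=\delta$. For $k\ge2$ the recursion becomes

$$p_{k+1}=p_k-z(s_kU_k-s_k'W_{k-1}),\qquad o_{k+1}=p_k-z(s_kW_k-s_k'U_{k-1}), \tag{14}$$

where

$$U_k=o_k+o_{k-1}-\delta(p_{k-1}+o_{k-1}),\qquad W_k=p_k-o_{k-1}+\delta(p_{k-1}+o_{k-1}).$$

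Let $k\ge6$ and $\bar s_k=\max_{k-6\le l\le k}s_l$. By (13), for $k-4\le l\le k$,

$$U_l/p_k=2-2\delta+O(\bar s_k),\qquad W_l/p_k=2\delta+O(\bar s_k).$$

Put $\mu_l=2(1-\delta)s_l-2\delta s_l'$ and $\mu_l'=2(1-\delta)s_l'-2\delta s_l$. For $k-3\le l\le k$, (14) gives

$$\frac{p_{l+1}-p_l}{p_k}=-z\mu_l+O(\bar s_k^2),\qquad\frac{o_{l+1}-p_l}{p_k}=z\mu_l'+O(\bar s_k^2).$$

These relations determine $U_k/p_k$ and $W_{k-1}/p_k$ up to $O(\bar s_k^2)$. Substituting them into (14) yields

$$\frac{p_{k+1}}{p_k}=1-z\mu_k-z^2Q_k+O(\bar s_k^3),$$

where $Q_k$ is real and

$$Q_k=2s_k(2s_{k-1}+s_{k-1}'+s_{k-2}+s_{k-2}')+2s_k'(s_{k-2}+s_{k-3}+s_{k-3}')+O(\varepsilon\bar s_k^2).$$

Every explicit term is nonnegative, including those produced by optimism. Also $s_k\le\mu_k\le2s_k$. Therefore

$$\begin{aligned}\log\Big|\frac{p_{k+1}}{p_k}\Big|&=-\frac\gamma2\mu_k+\Big(1-\frac{\gamma^2}2\Big)\Big(Q_k+\frac{\mu_k^2}2\Big)+O(\bar s_k^3)\\&\ge-\gamma s_k+\frac{s_k^2}3-C(\varepsilon+c_0)\bar s_k^2.\end{aligned}$$

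Sum this inequality, using $\sum_{6\le k<N}\bar s_k^2\le7\sum_{k<N}s_k^2$, and use (13) for the first six steps. For small $\varepsilon$ and $c_0$,

$$\log|p_N/p_0|\ge\sum_{k<N}\Big(\frac{s_k^2}4-\gamma s_k\Big)-Cc_0.$$

Finally, $p_0=\frac12$ and $\xi_i^N=p_N(1+O(c_0))$. ∎

## Appendix B: Proof of Lemma 5

We use two facts from analytic perturbation theory [23, Chapter II]. The spectral projection of an isolated group of eigenvalues depends analytically on the matrix. So do a simple eigenvalue and a suitably normalized eigenvector.

**Step 1: Diagonalization.** Use the state $\mathsf s=(\omega,\psi,\eta^-)$, where $\psi=\eta-g$ satisfies $\mathbf 1^\top\psi=0$ and $\eta^-$ is the previous tracker. With $g_i=J_i\omega_i$, one step is the linear map

$$\mathsf s\mapsto\big(A\omega-(\alpha+\beta)(\psi+g)+\beta\eta^-,\ \ B\psi+(B-I)g,\ \ \psi+g\big).$$

It is real-analytic in $\mathbf p=(\alpha,\beta,\sigma,\gamma,\varphi,\chi)$, which we let range over a small neighborhood of zero.

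At $\mathbf p=0$ the map is $(A\omega,B\psi,\psi)$. The eigenvalue $1$ has algebraic multiplicity three, with eigenspace $\{(\mathbf 1w,0,0)\}$. All other eigenvalues lie in the open unit disc. For small $\mathbf p$ we thus obtain an analytic three-dimensional invariant subspace and an analytic invariant complement.

The vector $u=\pi^\top(\omega+\beta\eta^-)$ is a coordinate on the three-dimensional subspace. There $\pi^\top\eta=K(\mathbf p)u$ with $K$ analytic, and by (12) the step acts as $I-\alpha K$.

If $\alpha\sigma=0$, the states $\omega=\mathbf 1w$, $\eta=\eta^-=vF(w)$ are fixed, so they fill this subspace. Since $F=\sigma(E+\gamma D)$, we get $K=0$ when $\sigma=0$. Hence $K=\sigma\Xi$ with $\Xi$ analytic. Taking $\alpha=\beta=0$ shows that $\Xi(0)=\theta E$.

The eigenvalues $-\mathrm i\theta,\ \mathrm i\theta,\ 0$ of $\theta E$ are distinct, so $\Xi$ can be diagonalized analytically. The third multiplier of the step is exactly $1$, because $w=(0,1,0)$ gives a fixed state for every $\mathbf p$. The step therefore equals

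$$V\operatorname{diag}(z_+,z_-,1,Y)V^{-1},$$

with $V$ and $V^{-1}$ analytic. A suitable basis of the complement gives $\|Y\|\le1$. Since $Ew^0=-\mathrm iw^0$, we may take the first column of $V(0)$ to be the initial state $\mathsf s^0=(\mathbf 1w^0,0,0)$, and the second column to be its conjugate.

**Step 2: Proof of (b).** This is a Levinson-type argument; compare [24]. Let $V_k$ be the value of $V$ at step $k$, and put $y^k=V_k^{-1}\mathsf s^k/Z_k$. Then

$$y^{k+1}=V_{k+1}^{-1}V_k\,D_k\,y^k,$$

where $D_k$ fixes the first basis vector $e_1$, and $\log\|D_k\|\ge0$ is the $k$-th summand of (7).

Put $\delta_k=\|V_{k+1}^{-1}V_k-I\|$. Monotonicity of the schedule gives $\sum_k\delta_k\le C(\alpha_0+\beta_0)$. Moreover,

$$\|y^{k+1}-e_1\|\le(1+\delta_k)\|D_k\|\,\|y^k-e_1\|+\delta_k.$$

Hence $\|y^k-e_1\|\le C(\|y^0-e_1\|+\alpha_0+\beta_0)$ for $k\le n$. The right side tends to zero as the parameter neighborhood shrinks, uniformly in $n$. On a small enough neighborhood, $\mathsf s^k/Z_k=V_ky^k$ is within $\frac1{10}$ of $\mathsf s^0$. We fix such a neighborhood and choose $\varphi,\chi$ inside it below.

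**Step 3: Proof of (a).** If $\alpha\sigma=0$, then $z_\pm=1$ and there is nothing to prove. Otherwise let $z=z_\pm$, and evaluate the series at the number $q=1/z$. By Step 1,

$$d=1-q=\alpha\sigma\theta\nu,\qquad\tau=\alpha(1+O(\beta\sigma)),$$

where $\nu$ is close to $\pm\mathrm i$.

The eigenvector equations are $(zI-A)\omega=-\tau\eta$ and $(zI-B)\eta=(z-1)g$. They give $\omega=-\tau G(q)g$. By Lemma 3, there is $p\in\mathbb C^3$ with

$$\omega_i=(1+da_i)p-\tau d\,(H(q)g)_i,\qquad d\,p=-\tau\theta\sum_i(1+db_i)J_i\omega_i.$$

The vector $p$ is close to $w^0$ or to its conjugate. In particular it is bounded, and its $\xi$-coordinate is bounded away from zero.

We have $d=O(\alpha\sigma)$, $H(q)=M+O(|d|)$ and $g_j=S_jp+O(\sigma)$. The first equation therefore gives

$$\omega_i=p+d\Big(a_ip-\alpha\sum_jM_{ij}S_jp\Big)+O(|d|\sigma).$$

Insert this into the second equation and divide by $\alpha\sigma\theta$. Using $\sum_iS_i=0$ and $\theta(a+b)=\ell-\theta\mathbf 1$, we obtain

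$$\nu\Big(I+\alpha\sum_i\ell_iS_i-\alpha^2\theta\sum_{i,j}M_{ij}S_iS_j\Big)p+(E+\gamma D)p=O((\alpha+\beta)\sigma). \tag{15}$$

*Case $r=1$.* Take $\chi=0$. Since $\ell\notin\mathbb R\mathbf 1$, there is a small zero-sum $\varphi$ with $\kappa:=-2\ell^\top\varphi>0$. Here $S_i=\varphi_iE$. Eliminating $\lambda$ from the first and third coordinates of (15) gives

$$\nu^2+(\gamma-\kappa\alpha)\nu+1=O(\alpha^2+(\alpha+\beta)\sigma).$$

The quadratic has two conjugate roots near $\pm\mathrm i$. Hence

$$2\operatorname{Re}\nu=\kappa\alpha-\gamma+O(\alpha^2+(\alpha+\beta)\sigma).$$

The step matrix is real in this case, so $z_-=\bar z_+$.

*Case $r=2$.* Take $\varphi=0$. For real zero-sum vectors $y,y'$ and $\chi=y+\mathrm iy'$,

$$\operatorname{Im}(\chi^\top M\bar\chi)=y'^\top My-y^\top My'.$$

By Lemma 3, $\Pi M\Pi$ is not symmetric. So there is a small zero-sum $\chi$ with $\kappa:=\theta\operatorname{Im}(\chi^\top M\bar\chi)>0$.

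Now $\sum_i\ell_iS_i=0$ and $S_iS_j(\xi,\zeta,\lambda)=(0,-\bar\chi_i\chi_j\zeta,-\chi_i\bar\chi_j\lambda)$. The first and third coordinates of (15) give

$$(1+\alpha^2\theta\chi^\top M\bar\chi)\,\nu(\nu+\gamma)+1=O((\alpha+\beta)\sigma).$$

For the root near $\pm\mathrm i$, this yields

$$2\operatorname{Re}\nu=\pm\kappa\alpha^2-\gamma+O(\alpha^4+\gamma^2+(\alpha+\beta)\sigma).$$

In both cases $\log|z|=-\log|1-d|=\alpha\sigma\theta(\operatorname{Re}\nu+O(\alpha\sigma))$, which proves (a). ∎
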